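# Every Offline Learner Has a Prior: A Converse to PAC-Bayesian Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which regret guarantees are attainable in offline contextual bandits when the guarantee may differ from one comparator policy to the next. Gabbianelli, Neu and Papini (2024) bounded the regret of a Gibbs posterior built on the implicit exploration (IX) estimator by a relative entropy plus a smoothed coverage ratio. We prove a converse. For every behavior policy and every learner, there are priors for which an expression of the same form is a *lower* bound on the learner's worst-case expected regret against every deterministic comparator. This characterizes the attainable guarantees up to a factor $O(\log n)$, and shows that penalized importance weighting can match any learner up to that factor. It also determines how far the IX Gibbs posterior can be outperformed. Wherever some learner has regret $\varepsilon$ with $n$ samples, this posterior, with a suitable prior, has regret $O(\varepsilon)$ with $O(n+n^2\varepsilon)$ samples. A two-action example shows that order $n^2\varepsilon$ samples can be necessary, whatever the prior and the IX parameter.

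## 1 Introduction

In offline policy optimization, a learner must choose a policy using only the decisions logged by some behavior policy. The logs say much more about some policies than about others. The natural form of a guarantee is therefore a function that assigns a separate regret bound to each comparator policy.

The standard way to obtain such guarantees is to maximize an importance-weighted value estimate minus a penalty (Swaminathan and Joachims, 2015; Jin et al., 2022; Wang et al., 2024). Gabbianelli, Neu and Papini (2024), henceforth GNP, showed that the bias of the IX estimator can take the place of the penalty. They also introduced PAC-Bayesian *regret* bounds, in which a prior decides which comparators are cheap to compete with. Sakhi et al. (2024) and Ryu et al. (2025) have since sharpened these guarantees. These results leave open whether some entirely different method could offer guarantees that no prior or penalty can reproduce.

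Our main contribution is a lower bound that answers this question for deterministic comparators. From an arbitrary learner, we construct priors by repeatedly running it on synthetic data that reward its own previous output. The learner's regret against each comparator is then at least a PAC-Bayesian expression in these priors. The result needs no coverage assumption and no policy class, and the learner may output any policy it likes.

We then prove three results about the tightness of this bound.

- Every guarantee that passes the lower bound is attained, up to $O(\log n)$, by importance weighting with a data-independent penalty.
- The PAC-Bayesian algorithm of GNP attains the same guarantee up to a constant if the sample size is squared. For comparators with regret at most $\varepsilon$, order $n+n^2\varepsilon$ samples suffice.
- This overhead is unavoidable, both for that algorithm and for its refinement by Sakhi et al. (2024). The statement concerns the algorithms themselves and holds for all priors.

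Existing lower bounds for offline policy learning are mostly minimax statements over problems with given coverage and class complexity (Rashidinejad et al., 2021; Zhan et al., 2021; Jin et al., 2022; Wan et al., 2026). They do not describe the trade-offs between comparators under a given behavior policy. Such trade-offs have been studied in online learning by Koolen (2013), Lattimore (2015) and Foster et al. (2015).

Our proofs borrow from two further lines of work. Extracting a cover or a prior from a learner is an idea found in Benedek and Itai (1991), Beimel et al. (2013), Hopkins et al. (2022) and Chen et al. (2024). Our iteration over scales resembles the passage from local to global entropy in Yang and Barron (1999). For the upper bound we use PAC-Bayesian chaining (Audibert and Bousquet, 2007; Asadi et al., 2018), with scale-dependent distances as in Talagrand (2021) and a truncation step in the spirit of Ossiander (1987).

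## 2 Preliminaries

Fix a context set $\mathcal X$, an action set $\mathcal A$, a context distribution $\nu$ and a behavior policy $\mu$. We take both sets to be finite to avoid questions of measurability; none of our general bounds depends on their sizes. The probabilities $\mu(a|x)$ may be zero.

An *environment* $p$ assigns to each pair $(x,a)$ a reward distribution on $[0,1]$ with mean $r(x,a)$. The data are $n$ independent triples with $X_t\sim\nu$, $A_t\sim\mu(\cdot|X_t)$ and $R_t\sim p(\cdot|X_t,A_t)$. The value of a policy is
$$v(\pi)=\mathbb E\Big[\sum_a\pi(a|X)\,r(X,a)\Big],\qquad X\sim\nu.$$
For a distribution $Q$ over policies we write $v(Q)=\int v\,\mathrm dQ$. The set of all deterministic policies is denoted by $\Pi_{\det}$.

A *learner* $\mathfrak A$ is a possibly randomized map from the data to a policy $\hat\pi_n$. Its *regret profile* is the function
$$\rho_{\mathfrak A}(\pi^*)=\sup_p\ \mathbb E\big[v(\pi^*)-v(\hat\pi_n)\big]\in[0,1].$$
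Throughout, "regret against $\pi^*$" means this worst-case expectation. Learners, priors and penalties may all depend on $\nu$, $\mu$ and the sample size, but not on the environment.

Drawing one action from $\hat\pi_n(\cdot|x)$ for each $x$ does not change the expected value. In the lower bound we may therefore assume that the learner outputs a member of $\Pi_{\det}$.

## 3 Importance weighting and its PAC-Bayesian guarantees

The importance-weighted and IX estimators are
$$\hat v_n(\pi)=\frac1n\sum_{t=1}^n\frac{\pi(A_t|X_t)}{\mu(A_t|X_t)}R_t,\qquad \tilde v_n(\pi)=\frac1n\sum_{t=1}^n\frac{\pi(A_t|X_t)}{\mu(A_t|X_t)+\gamma}R_t .$$
Following GNP, we call a learner that maximizes $\hat v_n(\pi)-B(\pi)$ for some penalty $B$ a *PIWO* (pessimistic importance-weighted offline) learner.

Their algorithm *PAC-Bayesian PIWO-IX* takes a prior $P$ and a parameter $\gamma>0$. It draws its output from the distribution $\hat Q$ that maximizes $\int\tilde v_n\,\mathrm dQ-\mathrm{KL}(Q\|P)/(2\gamma n)$. Explicitly,
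$$\frac{\mathrm d\hat Q}{\mathrm dP}(\pi)\propto\exp\Big(\sum_{t}\pi(A_t|X_t)\,\psi_t\Big),\qquad \psi_t=\frac{2\gamma R_t}{\mu(A_t|X_t)+\gamma}. \tag{1}$$
GNP show that, with probability at least $1-\delta$, every $Q^*$ satisfies
$$v(Q^*)-v(\hat Q)\le\frac{\mathrm{KL}(Q^*\|P)+\log(2/\delta)}{\gamma n}+2\int\gamma C_\gamma\,\mathrm dQ^*. \tag{2}$$
Here the smoothed coverage ratio $C_\gamma$ is given by
$$\gamma C_\gamma(\pi)=\mathbb E\Big[\sum_a\phi_\gamma(X,a)\,\pi(a|X)\,r(X,a)\Big],\qquad\phi_\gamma(x,a)=\frac{\gamma}{\mu(a|x)+\gamma}.$$
The PAC-Bayesian learner of Sakhi et al. (2024) has a tighter guarantee. In our notation it is (1) with the *logarithmically smoothed* scores $\psi_t=\log(1+2\gamma R_t/\mu(A_t|X_t))$.

The coverage term in (2) cannot itself be a lower bound. A learner that always outputs $\pi^*$ has no regret against $\pi^*$, however badly it is covered. A converse must charge for coverage only where two policies disagree, so we define
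$$d_\gamma(\pi,\pi')=\mathbb E\Big[\sum_a\phi_\gamma(X,a)\,\big|\pi(a|X)-\pi'(a|X)\big|\Big].$$
This pseudometric is at most $2$ and is nondecreasing in $\gamma$. Since $\phi_{2\gamma}\le2\phi_\gamma$ and $\phi_1\ge1/2$, it also satisfies
$$d_{2\gamma}\le2d_\gamma,\qquad |v(\pi)-v(\pi')|\le d_1(\pi,\pi'). \tag{3}$$

## 4 A PAC-Bayesian lower bound for all learners

Call a function $f:\Pi_{\det}\to[0,\infty)$ *PAC-Bayesian at sample size $n$* if, for every $\gamma>0$, there is a prior $P_\gamma$ on $\Pi_{\det}$ such that
$$\min_Q\left\{\frac{\mathrm{KL}(Q\|P_\gamma)}{\gamma n}+\int d_\gamma(\pi^*,\pi)\,\mathrm dQ(\pi)\right\}\le f(\pi^*)\qquad\text{for all }\pi^*\in\Pi_{\det}. \tag{4}$$
We call a minimizer $Q$ a *witness* for $\pi^*$ at scale $\gamma$. Our main result is the following.

**Theorem 1.** *For every $\nu$, every $\mu$ and every learner $\mathfrak A$ using $n$ samples, the function $20\rho_{\mathfrak A}$ is PAC-Bayesian at sample size $n$.*

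The order of the quantifiers matters: at each scale, one prior serves all comparators. A learner can thus favor some comparators only as far as a single probability distribution can.

For orientation, let $\Pi\subseteq\Pi_{\det}$, and let $\pi_0\in\Pi$ have the smallest coverage ratio $C(\pi)=\mathbb E\sum_a\pi(a|X)/\mu(a|X)$. Take $P_\gamma=\delta_{\pi_0}$ for $\gamma\le1/n$. For larger $\gamma$, mix in the uniform distribution on $\Pi$ with weight $1/(2n)$. The better of $Q=\delta_{\pi_0}$ and $Q=\delta_{\pi^*}$ then verifies (4) with the familiar rate $f(\pi^*)=O\big(\sqrt{C(\pi^*)\log(2n|\Pi|)/n}\big)$ on $\Pi$, and $f=2$ elsewhere.

The proof uses the IX bias factor $\phi_\gamma$ as a reward signal. For $\pi\in\Pi_{\det}$, consider the environment with Bernoulli rewards of mean
$$r(x,a)=\frac12+\frac14\,\phi_\gamma(x,a)\big(2\pi(a|x)-1\big), \tag{5}$$
and let $T_\gamma(\pi)$ be the law of the learner's output in this environment. The two lemmas below, proved in Appendix A, show that $d_\gamma$ controls both regret and information in these environments.

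**Lemma 2.** *For all $\pi\in\Pi_{\det}$, we have $\mathbb E_{\pi'\sim T_\gamma(\pi)}[d_\gamma(\pi,\pi')]\le4\rho_{\mathfrak A}(\pi)$.*

**Lemma 3.** *For all $\pi,\pi'\in\Pi_{\det}$, we have $\mathrm{KL}\big(T_\gamma(\pi)\,\|\,T_\gamma(\pi')\big)\le\gamma n\,d_\gamma(\pi,\pi')$.*

Taking the output law in one fixed environment as the prior would only give a relative entropy of order $\gamma n$, whereas we need $\gamma n\rho_{\mathfrak A}(\pi^*)$. We gain the missing factor by doubling $\gamma$ repeatedly, each time building the environment around the previous output.

**Proof of Theorem 1.** Fix $\gamma$ and an integer $k$, and put $\gamma_j=2^{j-k}\gamma$ for $0\le j\le k$. Fix any $\pi^\circ\in\Pi_{\det}$ and define
$$P^{(0)}=T_{\gamma_0}(\pi^\circ),\qquad P^{(j)}=\sum_{\pi'}P^{(j-1)}(\pi')\,T_{\gamma_j}(\pi').$$
These distributions do not depend on the comparator.

Now fix $\pi^*$, and write $\rho=\rho_{\mathfrak A}(\pi^*)$ and $H_j=\mathrm{KL}\big(T_{\gamma_j}(\pi^*)\|P^{(j)}\big)$. Lemma 3 gives $H_0\le2\gamma_0n$. For $j\ge1$, compare two laws of a pair $(\pi',\pi'')$.

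- Under the first, $\pi'\sim T_{\gamma_{j-1}}(\pi^*)$ and $\pi''\sim T_{\gamma_j}(\pi^*)$ are independent.
- Under the second, $\pi'\sim P^{(j-1)}$ and then $\pi''\sim T_{\gamma_j}(\pi')$.

The relative entropy between the two marginals of $\pi''$ is $H_j$. By data processing and the chain rule, with $\pi'\sim T_{\gamma_{j-1}}(\pi^*)$,
$$H_j-H_{j-1}\le\mathbb E\Big[\mathrm{KL}\big(T_{\gamma_j}(\pi^*)\|T_{\gamma_j}(\pi')\big)\Big]\le2\gamma_jn\,\mathbb E\big[d_{\gamma_{j-1}}(\pi^*,\pi')\big]\le8\gamma_jn\rho.$$
The second inequality uses Lemma 3 and (3), and the third uses Lemma 2. Summing over $j$ gives
$$\mathrm{KL}\big(T_\gamma(\pi^*)\|P^{(k)}\big)\le2^{1-k}\gamma n+16\gamma n\rho .$$
Let $P_\gamma$ be a limit point of the final distributions $P^{(k)}$ as $k\to\infty$. By lower semicontinuity, $\mathrm{KL}(T_\gamma(\pi^*)\|P_\gamma)\le16\gamma n\rho_{\mathfrak A}(\pi^*)$ for every $\pi^*$. Taking $Q=T_\gamma(\pi^*)$ in (4) and applying Lemma 2 once more completes the proof. ∎

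## 5 Attaining the lower bound by importance weighting

We now show that condition (4) is essentially sufficient.

**Theorem 4.** *Let $f$ be PAC-Bayesian at sample size $n$. There is a data-independent penalty $B$, defined on all policies with values in $[0,\infty]$, such that the maximizer of $\hat v_n-B$ has regret at most $42\lceil\log_2(8n)\rceil\,f(\pi^*)$ against every $\pi^*\in\Pi_{\det}$.*

**Theorem 5.** *Let $f$ be PAC-Bayesian at sample size $n$, and let $N\ge n$. There is a prior with which PAC-Bayesian PIWO-IX, run on $N$ samples with $\gamma=n/N$, has regret at most $27f(\pi^*)$ against every $\pi^*\in\Pi_{\det}$ satisfying $N\ge8n^2f(\pi^*)$.*

Since regret never exceeds one, Theorem 5 covers all deterministic comparators once $N\ge8n^2$. Combining both results with Theorem 1 gives a comparison with arbitrary learners.

**Corollary 6.** *Let $\mathfrak A$ be any learner using $n$ samples.*

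*(a) Some PIWO learner using $n$ samples has regret at most $840\lceil\log_2(8n)\rceil\,\rho_{\mathfrak A}(\pi^*)$ against every $\pi^*\in\Pi_{\det}$.*

*(b) For every $N\ge n$, there are a prior and a parameter $\gamma$ with which PAC-Bayesian PIWO-IX, run on $N$ samples, has regret at most $540\,\rho_{\mathfrak A}(\pi^*)$ against every $\pi^*\in\Pi_{\det}$ satisfying $N\ge160\,n^2\rho_{\mathfrak A}(\pi^*)$.*

Both proofs measure values relative to a policy $\pi_0$ that minimizes $f$. They rely on two lemmas, proved in Appendix A. The first says that a comparator with small $f$ rarely differs from $\pi_0$ on very poorly covered actions.

**Lemma 7.** *If $8\gamma nf(\pi^*)\le1$, then $d_\gamma(\pi^*,\pi_0)\le4f(\pi^*)$.*

The second is a standard PAC-Bayesian inequality of Bernstein type. For a function $w:\mathcal X\times\mathcal A\to\mathbb R$ and a sample of size $N$, put
$$\hat L(w)=\frac1N\sum_{t=1}^Nw(X_t,A_t)R_t,\qquad L(w)=\mathbb E[\hat L(w)],\qquad S(w)=\mathbb E[w(X_1,A_1)^2].$$

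**Lemma 8.** *Let $P$ be a prior on a finite set $\Omega$, and suppose $|w_\omega|\le1/\gamma$ for all $\omega\in\Omega$. Then*
$$\mathbb E\sup_Q\left\{\int\big(\hat L(w_\omega)-L(w_\omega)-3\gamma S(w_\omega)\big)\,\mathrm dQ(\omega)-\frac{\mathrm{KL}(Q\|P)}{2\gamma N}\right\}\le0 .$$

**Proof of Theorem 4.** Let $m=\lceil\log_2(8n)\rceil$ and $\gamma_k=2^k/(8n)$, so that $m\ge3$ and $\gamma_m\ge1$. We work with paths $\omega=(\pi_1,\dots,\pi_m)\in\Pi_{\det}^m$ that start from $\pi_0$, under the prior $P=P_{\gamma_1}\otimes\dots\otimes P_{\gamma_m}$. Write $D_k=d_{\gamma_k}(\pi_k,\pi_{k-1})$.

We first turn each path into a policy. Say that a context $x$ is *blocked at step $k$* if $\pi_{k-1}$ and $\pi_k$ choose different actions at $x$, and one of these two actions has $\mu(a|x)<\gamma_k$. Such an action has $\phi_{\gamma_k}>1/2$, so the contexts blocked at step $k$ have probability at most $2D_k$. Define
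$$u_k(x,a)=\big(\pi_k(a|x)-\pi_{k-1}(a|x)\big)\,\mathbb 1\{x\text{ is not blocked at any step }j\le k\},\qquad\sigma_\omega=\pi_0+\sum_{k=1}^mu_k .$$
At each context, $\sigma_\omega$ follows the path and stops just before the first blocked step. It is therefore a deterministic policy, and it agrees with $\pi_m$ on contexts that are never blocked. Hence
$$v(\sigma_\omega)\ge v(\pi_m)-2\sum_kD_k. \tag{6}$$

Let $w_k=u_k/\mu$, with $w_k=0$ wherever $u_k=0$. This function depends only on $(\pi_1,\dots,\pi_k)$. On its support $\mu\ge\gamma_k$, and so $\gamma_k/\mu\le2\phi_{\gamma_k}$. It follows that $|w_k|\le1/\gamma_k$ and $\gamma_kS(w_k)\le2D_k$. Moreover,
$$\sum_k\hat L(w_k)=\hat v_n(\sigma_\omega)-\hat v_n(\pi_0),\qquad\sum_kL(w_k)=v(\sigma_\omega)-v(\pi_0). \tag{7}$$

We can now define the penalty. For a distribution $Q\ll P$ over paths, let $Q_{1:k}$ be the law of the first $k$ coordinates, and put
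$$\sigma_Q=\mathbb E_Q[\sigma_\omega],\qquad c(Q)=\sum_{k=1}^m\left(6\,\mathbb E_Q[D_k]+\frac{\mathrm{KL}(Q_{1:k}\|P_{1:k})}{2\gamma_kn}\right).$$
Set $B(\sigma)=\min\{c(Q):\sigma_Q=\sigma\}$, with $B(\sigma)=\infty$ if there is no such $Q$. By compactness the minimum is attained, and $\hat v_n-B$ has a maximizer $\hat\pi_n$.

Apply Lemma 8 for each $k$, with prior $P_{1:k}$, weights $w_k$ and parameter $\gamma_k$. Summing over $k$ and using (7) gives
$$\mathbb E[v(\hat\pi_n)]-v(\pi_0)\ge\mathbb E\big[\hat v_n(\hat\pi_n)-\hat v_n(\pi_0)-B(\hat\pi_n)\big].$$
For any fixed $Q^*\ll P$, replacing $\hat\pi_n$ by $\sigma_{Q^*}$ can only decrease the right-hand side. Using (7) and then (6), we obtain
$$\mathbb E[v(\hat\pi_n)]\ge v(\sigma_{Q^*})-c(Q^*)\ge\mathbb E_{Q^*}[v(\pi_m)]-\sum_{k=1}^m\left(8\,\mathbb E_{Q^*}[D_k]+\frac{\mathrm{KL}(Q^*_{1:k}\|P_{1:k})}{2\gamma_kn}\right). \tag{8}$$

Finally, fix $\pi^*$ and write $f=f(\pi^*)$. We may assume $f\le1$. Let $Q^*$ be the product of witnesses for $\pi^*$ at scales $\gamma_1,\dots,\gamma_m$. Then:

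- $\mathrm{KL}(Q^*_{1:k}\|P_{1:k})\le\sum_{j\le k}\gamma_jnf\le2\gamma_knf$.
- $\mathbb E_{Q^*}[v(\pi_m)]\ge v(\pi^*)-f$, by (3) and $\gamma_m\ge1$.
- $D_k\le d_{\gamma_k}(\pi^*,\pi_k)+2d_{\gamma_{k-1}}(\pi^*,\pi_{k-1})$. This has expectation at most $3f$ for $k\ge2$, and at most $9f$ for $k=1$ by Lemma 7 at scale $\gamma_0$.

By (8), the regret is at most $f+8(3m+6)f+mf=(25m+49)f\le42mf$. ∎

**Proof of Theorem 5.** Note that $\gamma\le1$ and $2\gamma N=2n$. For $\pi\in\Pi_{\det}$, put $D(\pi)=d_\gamma(\pi,\pi_0)$ and $w_\pi=(\pi-\pi_0)/(\mu+\gamma)$. Directly from the definitions, $|w_\pi|\le1/\gamma$ and
$$\hat L(w_\pi)=\tilde v_N(\pi)-\tilde v_N(\pi_0),\qquad\big|L(w_\pi)-v(\pi)+v(\pi_0)\big|\le D(\pi),\qquad\gamma S(w_\pi)\le D(\pi). \tag{9}$$
Let $P_1$ be the prior at scale one in (4), and give the algorithm the prior $P(\pi)\propto P_1(\pi)e^{-8nD(\pi)}$. Up to terms that do not depend on $Q$, its objective is
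$$J(Q)=\int\big(\hat L(w_\pi)-4D(\pi)\big)\,\mathrm dQ(\pi)-\frac{\mathrm{KL}(Q\|P_1)}{2n}.$$
Lemma 8 and (9) give $\mathbb E[J(\hat Q)]\le\mathbb E[v(\hat Q)]-v(\pi_0)$.

Write $f=f(\pi^*)$, and let $Q^*$ be a witness for $\pi^*$ at scale one. Then $\mathrm{KL}(Q^*\|P_1)\le nf$, and $v(Q^*)\ge v(\pi^*)-f$ by (3). The assumption on $N$ says that $8\gamma nf\le1$. Lemma 7 and $d_\gamma\le d_1$ therefore give $\int D\,\mathrm dQ^*\le f+4f$. Using (9) again,
$$\mathbb E[v(\hat Q)]\ge v(\pi_0)+\mathbb E[J(Q^*)]\ge v(Q^*)-5\int D\,\mathrm dQ^*-\frac f2\ge v(\pi^*)-27f.\qquad∎$$

## 6 An example with a quadratic gap

The overhead in Corollary 6(b) comes from the two roles of $\gamma$ in (1). It must be small for rarely logged actions to be compared fairly with common ones. It must also be large for the posterior to move far from the prior. The following example makes both demands at once.

**Theorem 9.** *Let $M\ge60$ be an integer and let $s\in(0,1/2]$. There are a two-action problem $(\nu,\mu)$ and a class $\Pi\subseteq\Pi_{\det}$ with the following properties.*

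*(i) The maximizer of $\hat v_n$ over $\Pi$ has regret at most $4\sqrt{sM/n}$ against every $\pi^*\in\Pi$.*

*(ii) Let $N\le M^2/(2000s)$. For every $\gamma>0$ and every prior over deterministic or stochastic policies, the posterior (1) computed from $N$ samples has regret at least $s/12$ against some $\pi^*\in\Pi$. This holds for both the IX and the logarithmically smoothed scores.*

To compare this with Corollary 6(b), fix any slack $\kappa\ge1$ and any $\varepsilon$ with $12000\kappa/n\le\varepsilon\le1/(24\kappa)$. Take $s=12\kappa\varepsilon$ and $M=\lfloor n\varepsilon/(192\kappa)\rfloor$. The learner in (i) then has regret at most $\varepsilon$. The posterior has regret at least $\kappa\varepsilon$ for all $N\le c\,n^2\varepsilon/\kappa^3$, where $c>0$ is an absolute constant. So the sample size $n^2\varepsilon$ is optimal in both $n$ and $\varepsilon$.

At equal sample sizes $N=n\ge4$, take $s=1/2$ and $M=\lceil\sqrt{1000n}\rceil$. The two regrets are then $O(n^{-1/4})$ and at least $1/24$.

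**Proof of Theorem 9.** The actions are $0$ and $1$. There is a context $x_0$ of probability $s$ with $\mu(1|x_0)=1/M$. There are contexts $x_1,\dots,x_M$ of probability $s/M$ each, and one further context $x_\perp$ carries the remaining mass. The behavior policy is uniform outside $x_0$. Let $\Pi$ consist of all deterministic policies that choose action $0$ at $x_\perp$.

*Part (i).* At each $x\ne x_\perp$, the learner follows the sign of the importance-weighted estimate of $\nu(x)(r(x,1)-r(x,0))$. Its loss at $x$ is at most the absolute error of this estimate. The estimate is unbiased, with variance at most $\frac{\nu(x)}n\sum_a1/\mu(a|x)$. The regret is thus at most
$$\sqrt{2sM/n}+M\sqrt{4s/(Mn)}\le4\sqrt{sM/n}.$$

*Part (ii), when $\gamma\le60/M$.* Draw $b\in\{0,1\}^M$ uniformly. Let action $b_i$ earn reward one at $x_i$, and let all other rewards be zero. Some policy in $\Pi$ has value $s$, while a general policy has value
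$$v(\pi)=\frac s2+\frac sM\,G(\pi),\qquad G(\pi)=\sum_{i=1}^M\Big(\pi(b_i|x_i)-\frac12\Big).$$
Both kinds of scores lie in $[0,4\gamma]$ and vanish outside $x_1,\dots,x_M$. Hence $\log(\mathrm d\hat Q/\mathrm dP)$ is at most $4\gamma$ times the number of visits to these contexts. It follows that
$$\mathbb E[\mathrm{KL}(\hat Q\|P)]\le4\gamma sN\le M/8.$$
For each fixed $\pi$, Hoeffding's lemma gives $\mathbb E_b[e^{G(\pi)}]\le e^{M/8}$. By the Donsker–Varadhan inequality and Jensen's inequality,
$$\mathbb E\int G\,\mathrm d\hat Q\le\mathbb E[\mathrm{KL}(\hat Q\|P)]+\log\mathbb E_b\int e^G\,\mathrm dP\le\frac M4 .$$
The expected regret, averaged over $b$, is therefore at least $s/4$.

*Part (ii), when $\gamma>60/M$.* Let $\beta_a$ be the score of a unit reward for action $a$ at $x_0$. We first check that
$$\beta_1/\beta_0\le M/12. \tag{10}$$
For IX scores, the ratio is at most $1+1/\gamma\le M/30$. For logarithmic scores, it is at most $\log(1+2\gamma M)/\log(1+2\gamma)$. This expression is nonincreasing in $\gamma$, because $t\mapsto\log(1+M(e^t-1))$ is concave and vanishes at zero. At $\gamma=60/M\le1$ we have $\log(1+2\gamma)\ge\gamma$, so the expression is at most $M\log(121)/60\le M/12$.

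Now set all rewards outside $x_0$ to zero. At $x_0$, give actions $(0,1)$ Bernoulli rewards with means $(2/3,1)$ in environment I and $(1/3,0)$ in environment II. If $Y_a$ counts the unit rewards of action $a$, the posterior density is proportional to $e^{Z\pi(1|x_0)}$, where $Z=\beta_1Y_1-\beta_0Y_0$. The posterior mean of $\pi(1|x_0)$ is then a function $h(Z)$ determined by the prior. This function is nondecreasing, since its derivative is a variance.

Couple the two environments so that contexts and actions coincide, and every unit reward in II is also one in I. Let $U$ count the rounds with pair $(x_0,1)$. Let $V$ count the rounds with pair $(x_0,0)$ that are rewarded only in I. Then
$$Z_{\rm I}-Z_{\rm II}=\beta_1U-\beta_0V.$$
Given $U+V=k$, the mean of $U$ is $3k/(M+2)$. By Markov's inequality, with probability at least $1/2$ we have $U\le6k/M$, and hence $V\ge k/2$. On this event, (10) gives $Z_{\rm I}\le Z_{\rm II}$. The expected regrets against the best policies in the two environments therefore add up to
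$$\frac s3\,\mathbb E\big[1-h(Z_{\rm I})+h(Z_{\rm II})\big]\ge\frac s6,$$
so one of them is at least $s/12$. ∎

## 7 Discussion

We close with some remarks on the meaning and the limits of these results.

**A sense in which pessimism is optimal.** Xiao et al. (2021) showed that minimax optimality does not separate pessimistic rules from greedy or optimistic ones, a concern that GNP also raise. Corollary 6(a) supports a different claim. Whatever trade-off between deterministic comparators one wants, restricting attention to penalized importance weighting costs at most a logarithmic factor. The penalty depends on the chosen trade-off, and it is pessimistic about differences from $\pi_0$ rather than about values.

**The temperature.** The proof of Theorem 4 tolerates randomized approximate maximization, at an additive cost equal to the optimization error. A Gibbs posterior for $\hat v_n$ with a large inverse temperature $\lambda$, and a prior proportional to $e^{-\lambda B}$ on a sufficiently fine finite grid, makes this error arbitrarily small. The quadratic gap is thus caused by tying $\lambda$ to the IX parameter through $\lambda=2\gamma n$.

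**The logarithm.** The factor $\log n$ in Theorem 4 cannot be removed, even if arbitrary learners are allowed (Appendix B.1). We do not know whether it is needed in Corollary 6(a).

**Stochastic comparators.** By linearity, Corollary 6(a) extends to a comparator distribution $Q^*$ on $\Pi_{\det}$, with $\int\rho_{\mathfrak A}\,\mathrm dQ^*$ in place of $\rho_{\mathfrak A}(\pi^*)$. So does part (b) when $N\ge8n^2$. In part (b), this average cannot be replaced by the regret of $\mathfrak A$ against the mixture policy (Appendix B.2). Whether it can be replaced in part (a) is open.

**What the priors depend on.** Our priors depend on $\nu$, so there is no conflict with the limitation of distribution-free priors proved by Livni and Moran (2020). All our guarantees are in expectation, and we make no claim that the penalty of Theorem 4 can be computed efficiently.

## A Omitted proofs

### A.1 The proof of Lemma 2

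Since $\pi(a|x)\in\{0,1\}$, we have $(2\pi-1)(\pi-\pi')=|\pi-\pi'|$ at every pair $(x,a)$. In the environment (5), this gives $v(\pi)-v(\pi')=d_\gamma(\pi,\pi')/4$. When $\pi'$ is the learner's output, the expectation of the left-hand side is at most $\rho_{\mathfrak A}(\pi)$. ∎

### A.2 The proof of Lemma 3

For $0\le\Delta\le1/4$, the relative entropy between Bernoulli distributions with means $1/2\pm\Delta$, in either order, is
$$2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le2\Delta\cdot\frac{4\Delta}{1-2\Delta}\le16\Delta^2. \tag{11}$$
The environments (5) for $\pi$ and $\pi'$ differ only at pairs with $|\pi-\pi'|=1$. At these pairs the means are $1/2\pm\phi_\gamma/4$. Since $\mu\phi_\gamma\le\gamma$, the relative entropy between the two laws of the data is at most
$$n\,\mathbb E\Big[\sum_a\mu(a|X)\,\phi_\gamma(X,a)^2\,\big|\pi(a|X)-\pi'(a|X)\big|\Big]\le\gamma n\,d_\gamma(\pi,\pi').$$
The claim follows by data processing. ∎

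### A.3 The proof of Lemma 7

Let $Q$ and $Q_0$ be witnesses for $\pi^*$ and $\pi_0$ at scale $\gamma$. Since $f(\pi_0)\le f(\pi^*)$, both have relative entropy at most $1/8$ with respect to $P_\gamma$. By Pinsker's inequality, each is within total variation distance $1/4$ of $P_\gamma$. Hence $\sum_\pi\min\{Q(\pi),Q_0(\pi)\}\ge1/2$, and the triangle inequality gives
$$\tfrac12\,d_\gamma(\pi^*,\pi_0)\le\sum_\pi\min\{Q(\pi),Q_0(\pi)\}\big(d_\gamma(\pi^*,\pi)+d_\gamma(\pi_0,\pi)\big)\le2f(\pi^*).\qquad∎$$

### A.4 The proof of Lemma 8

We have $e^y\le1+y+\frac32y^2$ for all $y\le2$. Taking $y=2\gamma w_\omega(X_t,A_t)R_t$ gives
$$\mathbb E[e^y]\le\exp\big(2\gamma L(w_\omega)+6\gamma^2S(w_\omega)\big).$$
By independence, the variable $F(\omega)=2\gamma N\big(\hat L(w_\omega)-L(w_\omega)-3\gamma S(w_\omega)\big)$ satisfies $\mathbb E[e^{F(\omega)}]\le1$. By the Donsker–Varadhan formula, the supremum in the lemma equals $\frac1{2\gamma N}\log\int e^F\,\mathrm dP$. Jensen's inequality shows that its expectation is at most zero. ∎

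## B Two further examples

### B.1 The logarithm in Theorem 4 is necessary

Take two actions, a uniform behavior policy, $n\ge4$ and $m=\lfloor\log_4n\rfloor$. For $k=1,\dots,m$, let group $k$ contain $2^k$ contexts of probability $4^{-k}$ each. One further context carries the remaining mass $2^{-m}$.

We claim that the constant function $f=10/\sqrt n$ is PAC-Bayesian. Let $P_\gamma$ be uniform on $\Pi_{\det}$. Let $j$ be the largest index in $\{1,\dots,m\}$ with $2^j\le\gamma\sqrt n$, or $j=0$ if there is none. Let $Q$ copy $\pi^*$ on the first $j$ groups and be uniform elsewhere. The first term in (4) is then at most $2/\sqrt n$. The second is at most $\min\{4\gamma,2\}\,2^{-j}\le8/\sqrt n$.

For the lower bound, consider a context of probability $q$ in one of the groups. Give its two actions Bernoulli rewards with means $1/2\pm1/(8\sqrt{nq})$, in an order drawn uniformly and independently for each context. Set the rewards at the extra context to zero. By (11), reversing one order changes the law of the data by a relative entropy of at most $1/4$. By Pinsker's inequality, any learner picks the worse action at that context with probability at least $1/4$. It thus loses at least $\sqrt{q/n}/16$ there in expectation. Summing over contexts, its regret against some deterministic policy is at least $m/(16\sqrt n)$.

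### B.2 Corollary 6(b) fails for stochastic comparators

Take one context, an even number $K$ of actions and a uniform behavior policy. Split the actions into two halves, and let the comparators be the uniform distributions on the halves. Choosing between them by $\hat v_n$ has regret at most $2/\sqrt n$, for every $K$.

Now run PAC-Bayesian PIWO-IX on $N$ samples, with any prior and any $\gamma$. The exponent $W(\pi)$ in (1) lies in $[0,2N]$, and $\mathbb E[W(\pi)]\le2N/K$ for every $\pi$. The total variation distance between $\hat Q$ and $P$ is at most $\int(e^W-1)\,\mathrm dP$, whose expectation is at most $2Ne^{2N}/K$.

One half of the actions is played with probability at most $1/2$ under the prior. Give reward one on that half and zero on the other. The regret is then at least $1/2-2Ne^{2N}/K$, which tends to $1/2$ as $K\to\infty$ for every fixed $N$.
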